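# Incremental Flow in Planar Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartline and Sharp approximate the integral max ratio incremental flow problem greedily within $1/n$, and solve the fractional problem by linear programming. We prove lower bounds for both problems on two-level, unit-capacity, acyclic planar networks whose source and sink share a face. On these networks it is NP-hard to distinguish integral ratio 1 from ratio at most $n^{-1+\epsilon}$. Under the exponential time hypothesis, the greedy guarantee is optimal up to a polylogarithmic factor. The fractional problem on the same networks is P-complete and can force denominators of size $2^{\Omega(n^{1/3})}$. These results also hold for undirected planar networks in the bidirectional model. If planarity is dropped and integer capacities are allowed, solving the bidirectional two-level problem to high accuracy is as hard as solving a sparse system of linear inequalities over the unit cube.

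**keywords** Incremental Flow, Acyclic Networks, Planar Networks, Hardness of Approximation, Linear Programming, Multicommodity Flow

## 1 Introduction

Routing problems often become easier on acyclic or planar networks. A fixed number of disjoint paths can be found in polytime in an acyclic graph [6], and maximum flow reduces to a shortest path problem when the source and sink share a face [9]. We ask whether such structure helps with incremental flow.

In this problem, introduced by Hartline and Sharp [8], capacities grow from one level to the next and flow that has been sent is never withdrawn. The *max ratio* objective asks for the largest $r$ such that every level carries an $r$ fraction of its own maximum flow. For integral flows in directed networks they give a greedy $1/n$-approximation and rule out an $n^{-1+\epsilon}$-approximation unless P = NP. (Their Theorem 3.4 is stated for all factors in $\omega(1/n)$. We quote it in the range where the reduction has polynomial size.)

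Their proof depends on directed cycles. It amplifies the hardness of finding two edge-disjoint paths, one for each level, and on acyclic networks such paths can be found by the method of [6]. Yet the application they propose, flight scheduling, has an acyclic network. Our main result is that the same inapproximability holds for acyclic networks, even planar ones. The reduction starts from 3-SAT and does not use the PCP theorem.

We know of no earlier inapproximability result for max ratio on acyclic networks. Naves [13] proved that exact integral two-commodity flow is NP-complete on planar acyclic graphs. For edge-disjoint paths in acyclic graphs the approximation threshold is about $n^{-1/2}$ [4, 3]. The lower bound of Chalermsook, Laekhanukit and Nanongkai [3] uses lexicographic products to limit the gain from paths that leave their intended routes, and we use the same principle.

Shepherd and Vetta [16] study priority flow, a close relative of incremental flow, and prove hardness $|E|^{-1/2+\epsilon}$ in planar graphs with an unbounded number of levels. They use an undirected planar two-path gadget of Naves, Sonnerat and Vetta [14]. That gadget could also be inserted in the amplification of [8], so we regard our undirected integral bounds as a by-product. This approach is unavailable in the acyclic case.

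For fractional flows, Hartline and Sharp report an unsuccessful search for a combinatorial algorithm with two levels. On general directed networks this is explained by their remark that incremental flow captures multicommodity flow, since directed two-commodity flow is as hard as linear programming [12, 5]. Undirected two-commodity flow, however, has half-integral optima and reduces to ordinary maximum flow [10]. We show that two levels behave very differently from two commodities: they encode arbitrary linear inequalities, even in undirected planar networks. Figure 1 lists the results.

| | in [8] | this paper, two levels |
|---|---|---|
| Integral, acyclic | $1/n$-approx. | no $n^{-1+\epsilon}$-approx.\*, no $(\log^c n)/n$-approx.† (PU) |
| Integral, undirected | no approx. $>\frac12$ with two levels\* | the same two bounds (PU) |
| Fractional, acyclic | LP solvable | P-complete, denominators $2^{\Omega(n^{1/3})}$ (PU) |
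| Fractional, bidirectional | LP solvable | the same (PU); as hard as sparse LP (G) |

Figure 1: PU: $s$-$t$ planar with unit capacities, G: general graphs with integer capacities, \*: unless P = NP, †: for some constant $c$, under the exponential time hypothesis.

## 2 Incremental Flow

### 2.1 Two-Level Networks

A *two-level network* has $n$ vertices, a source $s$, a sink $t$, and capacity functions $c_1\le c_2$. An *incremental flow* is a pair of $s$-$t$ flows $f_1\le f_2$ with $f_i\le c_i$. As in [8], an $(a_1,a_2)$ flow has values $|f_i|=a_i$, and a $(c_1,c_2)$ edge has the two stated capacities. We call $(1,1)$ edges *solid* and $(0,1)$ edges *dashed*. A network has *unit capacities* if every edge is solid or dashed. It is *$s$-$t$ planar* if it has a plane drawing with $s$ and $t$ on a common face.

Undirected networks are *bidirectional*: each edge is a pair of opposite arcs that share its capacity. For integral flows and unit capacities this agrees with the unidirectional model of [8].

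### 2.2 The Max Ratio Problem

Let $f_i^*$ be a maximum flow for $c_i$. The *ratio* of an incremental flow is $\min_i |f_i|/|f_i^*|$. The best ratio is $r^*$, taken over integral flows in Section 3 and fractional flows in Section 4. An $\alpha$-approximation is a polytime algorithm that returns a flow of ratio at least $\alpha r^*$.

Given $f_1$, the *leftover* capacity of an edge is $c_2(e)$ minus the level 1 flow on it. The possible differences $f_2-f_1$ are exactly the flows that respect the leftover capacities. Hence the best extension of $f_1$ has value

$$|f_2|=|f_1|+\text{(minimum leftover capacity of an } s\text{-}t \text{ cut)}. \tag{1}$$

## 3 Integral Flows

In our networks level 2 flow runs downward, while a single level 1 path sweeps back and forth across it and selects truth values. Two difficulties arise. The path has no memory, so it may select a different assignment in every layer. Also, the solid edges that it leaves unused let level 2 flow move sideways around obstacles. We handle the first difficulty by hashing and the second by arranging the level 2 routes in a tree.

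### 3.1 Hardness

**Theorem 3.1** *For every $\epsilon>0$, it is NP-hard to distinguish $r^*=1$ from $r^*\le n^{-1+\epsilon}$ for integral flow in two-level, unit-capacity, $s$-$t$ planar acyclic networks. The same holds with undirected networks in place of acyclic ones.*

We begin with a general construction, which is used again in Section 3.2.

**Frames** A *frame* $H$ is a directed multigraph drawn without crossings, with its vertices on $L+1$ horizontal lines. The top line holds only $s$, the bottom line holds only $t$, and every vertex lies on an $s$-$t$ path. Each edge descends from one line to the next. The edges between two consecutive lines form a *layer* and are ordered from left to right. An *interval* is a set of consecutive edges of a layer.

**Switches** Every layer has $g\ge1$ *switches*, and every switch consists of two *rows*. Each row *marks* a specified subset of the edges of its layer. The rows occupy disjoint horizontal bands inside the layer, stacked switch by switch.

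Where a row meets a frame edge, we subdivide that edge by one vertex if the row does not mark it, and by two vertices if it does. These vertices form a *crossing*. The piece between the two vertices of a marked crossing is solid. All other pieces of frame edges are dashed. Every piece points downward.

**Linkage** Number the switches $1,\dots,gL$ from the top. Place vertices $z_0,\dots,z_{gL}$ alternately to the left and right of the frame, so that switch $i$ lies below $z_{i-1}$ and above $z_i$. Each row of switch $i$ becomes a solid path from $z_{i-1}$ to $z_i$. This path visits the crossings of the row in order and uses the solid piece of each marked crossing, as in Figure 2. Finally, add solid edges $sz_0$ and $z_{gL}t$.

```
          :        :        :
    z --->o------->o        :
          :        |        :
          :        o------->o---> z'
          :        :        :
```

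Figure 2: One row meeting three frame edges and marking the middle one.

The resulting network has unit capacities and $O(g|E(H)|)$ vertices. The drawing is plane, with $s$ and $t$ on the outer face. Every edge either advances along a row within its band or descends, so the network is acyclic.

The rows are internally vertex-disjoint. Thus $|f_1^*|=1$, and an integral level 1 flow of value 1 is a path that *picks* one row from each switch. This is also true if directions are erased. A frame edge is *dead* if a picked row marks it.

**Lemma 3.2** *Fix an integral level 1 flow of value 1, in the directed or the undirected network.*

*(a) If $H$ has $F$ edge-disjoint $s$-$t$ paths with no dead edges, the flow extends to an integral $(1,F+1)$ flow.*

*(b) Let $A\subseteq V(H)$ contain $s$ but not $t$, and suppose that no edge of $H$ enters $A$ from outside. Suppose that in each layer the edges with tail in $A$ can be partitioned into at most $B$ intervals, each of one of these types:*

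1. *all heads lie in $A$;*
2. *no head lies in $A$, and a single picked row marks the whole interval;*
3. *the interval is one edge, whose head is not in $A$.*

*Then every extension has $|f_2|\le 4BgL$.*

*Proof.* Part (a) holds because the level 1 path uses no piece of a frame edge that is not dead.

For (b) we apply (1) to a vertex set $X$. It consists of $A$, all subdividing vertices of type 1 edges, and the subdividing vertices of each type 2 edge from the top down to the upper vertex of its crossing with the picked row that marks its interval. We count the edges with exactly one end in $X$ that are not used at level 1, regardless of direction.

A frame edge with tail outside $A$ also has its head outside $A$, so it avoids $X$. A type 1 edge lies inside $X$. A type 2 edge has one piece in the cut, and that piece is used at level 1. A type 3 edge contributes its first piece. The pieces of frame edges therefore contribute at most $BL$.

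The remaining unused edges belong to the $gL$ unpicked rows. The crossings of such a row with one interval are either all inside $X$ or all outside it. (For type 2, they are inside exactly when the row lies above the picked row that marks the interval.) All other vertices of the row are outside $X$, so the row contributes at most $2B$ edges. Hence $|f_2|\le 1+BL+2BgL\le4BgL$. □

We now fix a 3-SAT formula with $v$ variables and $m$ clauses, numbered $0,\dots,m-1$. Let $T\ge1$ be an integer parameter, and put
$$S=v+m,\qquad N=2^T,\qquad K=2m^2+1 .$$
The next lemma is a standard use of pairwise independent hashing [2].

**Lemma 3.3** *There are $q=O(m^{12}T^3)$ functions $h_1,\dots,h_q$ from binary strings of length at most $T$ to clauses, computable in time polynomial in $m$ and $T$, with the following property. Any $K$ distinct strings of equal length are mapped onto the set of all clauses by some $h_i$.*

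*Proof.* Take a prime $P$ with $K^2T\le P\le 2K^2T$, and read a string $u$ as the coefficient list of a polynomial over $\mathbb F_P$. For each $x,a,b\in\mathbb F_P$ we use the function
$$u\mapsto \big((a\,u(x)+b)\bmod P\big)\bmod m .$$

Fix $K$ distinct strings of equal length. Any two of their polynomials agree at fewer than $T$ points, so some $x$ gives $K$ distinct values $u(x)$. For this $x$ and random $a,b$, the values $a\,u(x)+b$ are uniform and pairwise independent.

A given string is mapped to a given clause with probability $\pi\ge\lfloor P/m\rfloor/P\ge 1/(2m)$. The number of strings mapped to that clause has mean $K\pi$ and variance at most $K\pi$. By Chebyshev's inequality, the clause is missed with probability at most $2m/K<1/m$. So some choice of $a,b$ misses no clause. □

**Clause Gadgets** A clause gadget of *width* $w$ has an upper and a lower vertex. They are joined by three *bundles*, one for each literal of the clause. A bundle is an interval of $w$ parallel edges.

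**Chains** Each string $u$ of length $j\le T$ has a *chain* of $q$ clause gadgets in series, all of width $2^{T-j}$. Its $i$th gadget is for the clause $h_i(u)$.

The chains of $u0$ and $u1$ both begin at the last vertex of the chain of $u$. Chains of strings of length $T$ end at $t$. A top layer of $N$ parallel edges joins $s$ to the first vertex of the chain of the empty string. Chains of strings of equal length are drawn side by side in lexicographic order.

This gives a frame with $L=(T+1)q+1$ layers, each of at most $3N$ edges. Layer $(j,i)$ holds the $i$th gadgets of all strings of length $j$.

**Variable Gadgets** Each layer has one switch for each variable $x$, so $g=v$. One row stands for setting $x$ true and marks all bundles of $\bar x$ in that layer. The other stands for setting $x$ false and marks all bundles of $x$. Rows in the top layer mark nothing. A level 1 path thus selects an assignment in each layer, and a bundle is dead exactly when its literal is false under the assignment of its layer.

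The network has $N\le n=O(vLN)$ vertices and can be built in time polynomial in $S$ and $N$.

**Lemma 3.4** *If the formula is satisfiable then $r^*=1$. Otherwise $r^*=O(S^{28}T^8/n)$. Both statements hold with or without directions.*

*Proof.* One bundle from each gadget, together with the top layer, carries $N$ edge-disjoint $s$-$t$ paths. The source has degree $N+1$. So $N\le|f_2^*|\le N+1$.

[Satisfiable] Select a satisfying assignment in every layer. Each gadget then has a bundle that is not dead, and Lemma 3.2(a) gives a $(1,N+1)$ flow.

[Unsatisfiable] An integral flow of positive ratio has $|f_1|=1$. Fix such a flow, and let $c(j,i)$ be a clause that is false under the assignment of layer $(j,i)$. Call a string $u$ of length $j$ *blocked* if $h_i(u)=c(j,i)$ for some $i$. The first such $i$ gives its *blocking gadget*. Call $u$ *reached* if none of its proper prefixes is blocked. We observe the following.

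1. Fewer than $K$ strings of each length $j$ are unblocked. Otherwise some $h_i$ maps $K$ of them onto all clauses, and so maps one of them to $c(j,i)$.

2. At most $2K$ strings of each length are reached, since a nonempty reached string extends an unblocked string by one bit.

3. Let $A$ consist of $s$, all vertices other than $t$ on the chains of reached unblocked strings, and the vertices of the chain of each reached blocked string down to the upper vertex of its blocking gadget. The first vertex of a chain lies in $A$ exactly when its string is reached. Hence no edge enters $A$, and below the top layer every edge with tail in $A$ belongs to the chain of a reached string.

4. In each layer below the top, the edges with tail in $A$ form at most $6K$ bundles, by observations 2 and 3. A bundle whose head is in $A$ has type 1. A bundle of a blocking gadget has a false literal, so it has type 2. Any other bundle ends at $t$, so it has width 1 and type 3. The top layer is a single interval of type 1.

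Lemma 3.2(b) now gives $|f_2|\le24KvL$. Since $L=O(m^{12}T^4)$,
$$r^*\le \frac{24KvL}{N}=O\!\left(\frac{Kv^2L^2}{n}\right)=O\!\left(\frac{S^{28}T^8}{n}\right). \qquad\square$$

To prove Theorem 3.1, take $T=\lceil(30/\epsilon)\log_2S\rceil$. The reduction runs in polytime, and $n^\epsilon\ge N^\epsilon\ge S^{30}$. For large $S$ the bound of Lemma 3.4 is therefore below $n^{-1+\epsilon}$. □

### 3.2 Inapproximability

The loss in Lemma 3.4 depends only polylogarithmically on $N$. This lets us come much closer to the greedy guarantee under the exponential time hypothesis (ETH), which implies that 3-SAT has no $2^{o(v+m)}$-time algorithm [11].

**Theorem 3.5** *Under ETH there is a constant $c$ such that integral max ratio has no $(\log^c n)/n$-approximation on two-level, unit-capacity, $s$-$t$ planar networks, whether acyclic or undirected.*

*Proof.* Take $T=\lceil\sqrt S\rceil$. The network has size $2^{O(\sqrt S)}$, and $S^{28}T^8\le T^{64}\le\log_2^{64}n$. By Lemma 3.4, an approximation with $c=65$ decides all large formulas in time $2^{O(\sqrt S)}$. □

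The networks above have many vertices of high degree. We can avoid them by using a theorem of Zuckerman [18]: unless P = NP, for no $\delta>0$ can a polytime algorithm always find an independent set within a factor $\nu^{1-\delta}$ of the largest in a graph on $\nu$ vertices.

**Theorem 3.6** *Let $0<\epsilon<1$. Unless P = NP, integral max ratio has no $n^{-1+\epsilon}$-approximation on the networks of Theorem 3.5, even if all vertices other than $s$ and $t$ have total degree at most 4.*

*Proof.* Let $\Gamma$ be a graph with $\nu$ vertices, $g\ge1$ edges and independence number $\alpha$. Put $T=\lceil10/\epsilon\rceil$. The frame consists of $\nu^T$ internally disjoint $s$-$t$ paths of length $T$, called *columns*. They are indexed by $V(\Gamma)^T$ and drawn in lexicographic order.

Layer $j$ has a switch for each edge $xy$ of $\Gamma$. One row stands for $x$ and marks the columns whose $j$th coordinate is $x$. The other does the same for $y$. The degree bound holds, and $n=O(T\nu^{T+2})$.

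Let $I$ be a maximum independent set. In every switch, pick a row that stands for a vertex outside $I$. No column of $I^T$ has a dead edge, so a $(1,\alpha^T+1)$ flow exists. An $n^{-1+\epsilon}$-approximation must therefore return a flow with $|f_1|=1$ and $|f_2|\ge n^{-1+\epsilon}\alpha^T$.

In that flow, let $I_j$ be the set of vertices of $\Gamma$ for which no row was picked in layer $j$. Each $I_j$ is independent. Let $a=\max(1,|I_1|,\dots,|I_T|)$.

Let $A$ contain $s$ and, for $1\le j<T$, the head of the $j$th edge of every column whose first $j$ coordinates lie in $I_1\times\dots\times I_j$. No edge enters $A$. In layer $j$, group the edges with tail in $A$ by their first $j$ coordinates. This gives at most $a^{T-1}\nu$ intervals. An interval has type 2 if its $j$th coordinate is outside $I_j$. Otherwise it has type 1 when $j<T$ and type 3 when $j=T$.

By Lemma 3.2(b), $|f_2|\le4T\nu^3a^T$. Thus
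$$(\alpha/a)^T\le4T\nu^3n^{1-\epsilon}=O\big(T^2\nu^{5+(1-\epsilon)T}\big).$$
We have found an independent set of size $a$ with $\alpha/a=O(\nu^{1-\epsilon/2})$, so P = NP. □

No smaller minor-closed class can replace the planar graphs in these theorems.

**Proposition 3.7** *Two-level unit-capacity integral max ratio is polytime on every minor-closed class of graphs that omits some planar graph.*

*Proof.* Such a class has bounded treewidth [15], and a tree decomposition of bounded width can be found in polytime [1]. Add $s$ and $t$ to all bags, and assign each edge to one bag containing its ends. An edge has a constant number of possible flow values. For each subtree, record the attainable vectors of net outflows at the vertices of its top bag, at both levels, requiring conservation at its other vertices. These vectors have bounded length and entries of size at most $|E|$. The tables therefore have polynomial size and can be filled from the leaves up. The root table gives all attainable pairs $(|f_1|,|f_2|)$. □

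## 4 Fractional Flows

Consider a system $My\le b$ of $p\ge1$ inequalities with integer data, over $y\in[0,1]^d$. We assume that each inequality on its own has a solution in the cube, since otherwise the system is trivially infeasible. Let $W=p+d+\sum_{i,j}|M_{ij}|$.

**Theorem 4.1** *In both the directed and the bidirectional model, there is a two-level $s$-$t$ planar network with $O(pd+W)$ edges, integer capacities at most $7W$, and solid edges $e_1,\dots,e_d$, such that the following hold.*

*(a) For every solution $y$, some flow of ratio 1 sends $y_j$ on each $e_j$ at level 1.*

*(b) Given a flow of ratio at least $1-\eta$, let $y_j$ be its net level 1 flow on $e_j$, or 0 if that is negative. Then $y$ violates no inequality by more than $8\eta W^2$.*

*The directed network is acyclic. In the bidirectional model, $O(W)$ edges suffice if planarity is not required.*

*Proof.* We first remove negative coefficients by complementing variables, as is usual for positive linear programs [17]. Let $\tau$ range over the $2d$ indices $1,\bar1,\dots,d,\bar d$, and write $y_{\bar j}=1-y_j$. Inequality $i$ becomes
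$$\sum_\tau a_{i\tau}y_\tau\le\beta_i,$$
where $a_{ij}=\max(M_{ij},0)$, $a_{i\bar j}=\max(-M_{ij},0)$ and $\beta_i=b_i+\sum_ja_{i\bar j}$. Our assumption gives $\beta_i\ge0$. Put $A_i=\sum_\tau a_{i\tau}$. If $\beta_i>A_i$ we lower it to $A_i$, and the inequality still holds throughout the cube.

Let $U=3d+4W$. Let $\kappa=1$ in the directed model and $\kappa=2$ in the bidirectional model. We call $(0,U)$ and $(1,U)$ edges *wide*.

**Tracks** There is a $(d,U)$ edge $ss'$, and a $(1,U)$ edge $s'w_j$ for each $j$. Two paths, the *tracks* $j$ and $\bar j$, run downward from $w_j$ to $t$. All tracks are drawn side by side. Track $\tau$ passes through cells $(1,\tau),\dots,(p,\tau)$ in order, and these are joined to each other and to $w_j$ and $t$ by $(1,U)$ edges. The cells $(i,\tau)$ form *stage* $i$. We take $e_j$ to be a solid edge of track $j$.

**Cells** Let $a=a_{i\tau}$. Cell $(i,\tau)$ is a solid path $u_0u_1\cdots u_{2a+1}$ from its *entry* to its *exit*. It also has $(0,U)$ edges $u_0u_{2l}$ and $u_{2l-1}u_{2a+1}$ for $1\le l\le a$, drawn to the left and to the right of the path respectively. This is a variant of the example in Figure 2(b) of [8].

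**Linkage** Between consecutive stages, each track has two further vertices. The upper ones are joined by a left-to-right path of $(0,U)$ edges, and the lower ones by a right-to-left path of $(0,U)$ edges. Every exit of a stage thus reaches every entry of the next along wide edges. Stage $i$ also has a *slack* edge from the entry to the exit of its leftmost cell, with capacity
$$\big(0,\;U-2d-\kappa(A_i-\beta_i)\big).$$
Its level 2 capacity is at least $d+2W$. The network is $s$-$t$ planar and acyclic, and has the stated size.

Let $x_\tau\le1$ be the net level 1 flow along track $\tau$. Then $x_j+x_{\bar j}\le1$ and $|f_1|=\sum_\tau x_\tau$, and $|f_1^*|=d$. We make two observations.

1. Consider the cut formed by everything above stage $i$ together with the even-numbered vertices of its cells. It consists of the slack edge and $\kappa a_{i\tau}+1$ solid edges of each track $\tau$. Each of these solid edges has leftover capacity at most $1-x_\tau$. By (1),
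$$|f_2|\le\sum_\tau x_\tau+\sum_\tau(\kappa a_{i\tau}+1)(1-x_\tau)+U-2d-\kappa(A_i-\beta_i)
=U+\kappa\Big(\beta_i-\sum_\tau a_{i\tau}x_\tau\Big). \tag{2}$$

2. Suppose $f_1$ sends flow only forward and $\sum_\tau a_{i\tau}x_\tau\le\beta_i$ for all $i$. Then $f_1$ extends to a flow with $|f_2|=U$. To see this, we check that every cut has leftover capacity at least $U-|f_1|$. This is clear if the cut contains $ss'$ or a wide edge. Otherwise its source side $X$ contains all entries of stage 1. Let $i$ be the last stage whose entries all lie in $X$. No exit of stage $i$ lies in $X$, so the even vertices of its cells are inside $X$ and the odd ones are outside. The cut therefore contains the cut of observation 1, whose leftover capacity is at least $U-|f_1|$ by the calculation in (2).

Observation 2 with $x=0$, together with the edge $ss'$, shows that $|f_2^*|=U$. With $x_\tau=y_\tau$ it proves (a).

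For (b), the numbers $\sigma_j=1-x_j-x_{\bar j}$ are nonnegative and sum to at most $\eta d$. Since $x_{\bar j}\le1$, we have $x_j\ge-\sigma_j$, so $y_j\le x_j+\sigma_j$. Also $y_{\bar j}\le1-x_j=x_{\bar j}+\sigma_j$. Combining these with (2) and $|f_2|\ge(1-\eta)U$ gives
$$\sum_\tau a_{i\tau}y_\tau\le\beta_i+\eta U+\eta dW\le\beta_i+8\eta W^2 .$$

It remains to give the smaller bidirectional network. Keep $ss'$, the edges $s'w_j$, and the cells with $a_{i\tau}>0$. On each track, join $w_j$, the remaining cells and $t$ in order by single solid edges. Replace the linkage by *hubs* $o_0=s',o_1,\dots,o_p=t$. Every entry of stage $i$ is joined to $o_{i-1}$, and every exit to $o_i$, by a $(0,U)$ edge. The slack edge of stage $i$ now joins $o_{i-1}$ to $o_i$. There are $O(W)$ edges.

A cut containing neither $ss'$ nor a wide edge is determined by the hubs on its source side. If these are $o_0,\dots,o_{i-1}$, the cut consists of one slack edge and $2a_{i\tau}+1$ solid edges of each track, exactly as before. Any other such cut contains at least three slack edges, of total capacity at least $3d+6W\ge U$. Both observations therefore still hold, and so do (a) and (b). □

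**Corollary 4.2** *For fractional flow in two-level, unit-capacity, $s$-$t$ planar networks, whether acyclic or bidirectional:*

*(a) deciding whether $r^*=1$ is P-complete under logspace reductions;*

*(b) for every $d$ there is a network with $O(d^3)$ edges in which every optimal flow has net level 1 flow exactly $2^{-d}$ on some edge.*

*Proof.* Replace each $(c_1,c_2)$ edge of Theorem 4.1 by $c_1$ solid and $c_2-c_1$ dashed parallel edges, subdividing them if a simple graph is wanted. This multiplies the size by $O(W)$ and preserves the total level 1 and leftover capacities.

For (a), membership in P is Theorem 4.1 of [8]. For hardness we reduce from the evaluation of NOR circuits, which is P-complete [7]. Fix the input variables and require the output variable to be at least 1. For each gate $z=\mathrm{NOR}(u,w)$ impose
$$y_z+y_u\le1,\qquad y_z+y_w\le1,\qquad y_z+y_u+y_w\ge1 .$$
By induction these force every variable to equal the value of its gate. So $r^*=1$ exactly when the circuit accepts.

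For (b), use the system $2y_1=1$ and $2y_{j+1}=y_j$ for $j<d$. It has $p,W=O(d)$, and its only solution has $y_d=2^{-d}$. □

### 4.1 Approximation Algorithms

Hartline and Sharp turn to approximation in order to avoid general linear programming. The last theorem shows that at high accuracy this brings no advantage, even for two undirected levels.

**Theorem 4.3** *Let $\gamma\ge1$. Suppose that bidirectional two-level fractional max ratio with integer capacities $O(|E|)$ can be $(1-\eta)$-approximated in time $|E|^\gamma\,\mathrm{poly}(\log|E|,\log\frac1\eta)$. Consider any feasible system $My\le b$, $y\in[0,1]^d$, with integer data of absolute value below $2^\ell$, in which $M$ has at most $Z$ rows, columns and nonzero entries. Then a point of the cube that violates no inequality by more than $\delta$ can be found in time $Z^\gamma\,\mathrm{poly}(\ell,\log Z,\log\frac1\delta)$.*

*Proof.* We shrink the coefficients by binary expansion, in the manner of [12, 5]. Add a variable $y_0$ with $y_0\ge1$, and rewrite the system as $2^{-\ell}(My-by_0)\le0$. Put $y_{j,0}=y_j$, and add variables $y_{j,l}$ with $2y_{j,l}=y_{j,l-1}$ for $1\le l\le\ell$. Each term of the rewritten system is a signed sum of at most $\ell$ of these variables. The new system is feasible and has $W=O(Z\ell)$.

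Run the algorithm on the smaller network of Theorem 4.1, which has $r^*=1$. We obtain a point whose violations are at most $\theta=8\eta W^2$. By induction on $l$, we have $|y_{j,l}-2^{-l}y_j|\le\theta$. Also $y_0\ge1-\theta$. Each original inequality is therefore violated by at most $2^\ell(W+2)\theta$. It suffices to take $\eta=\delta/\big(2^{\ell+3}W^2(W+2)\big)$. □

## References

[1] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

[2] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154, 1979.

[3] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proceedings of FOCS*, 2014. arXiv:1408.0828.

[4] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2:137–146, 2006.

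[5] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proceedings of ICALP*, 2022. arXiv:2201.11587.

[6] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

[7] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[8] J. Hartline and A. Sharp. Incremental flow. Manuscript, March 2005, whose numbering we follow. A journal version appears in *Networks*, 50(1):77–85, 2007.

[9] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13(3):107, 1981.

[10] T. C. Hu. Multi-commodity network flows. *Operations Research*, 11(3):344–360, 1963.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

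[12] A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4):596–611, 1978.

[13] G. Naves. The hardness of routing two pairs on one face. *Mathematical Programming*, 131:49–69, 2012. arXiv:0911.3024.

[14] G. Naves, N. Sonnerat, and A. Vetta. Maximum flows on disjoint paths. In *Proceedings of APPROX*, 2010.

[15] N. Robertson and P. D. Seymour. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.

[16] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627, 2015.

[17] L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. *Parallel Processing Letters*, 8(4):527–533, 1998.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
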